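# On the Price of Non-Dictatorial Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strategyproof classification has been studied at two extremes. If an agent can be charged as much as its whole dataset is worth, the VCG mechanism finds an optimal classifier. If no charges are allowed, mechanisms are pushed towards dictatorship, and their approximation ratio grows with the size of the datasets.

We determine what happens in between. Suppose that each agent pays at most an $\varepsilon$ fraction of its stake, that there are no subsidies, and that nobody pays when all agents share a favorite classifier. Our main result is that every randomized strategyproof mechanism of this kind has approximation ratio $\exp(\Omega(1/(\varepsilon\log(1/\varepsilon))))$. For Pareto efficient mechanisms the bound is $\exp(\Omega(1/\varepsilon))$. Both bounds hold for linear separators on the line and for conjunctions of four variables. Conversely, a Pareto efficient mechanism attains ratio $\varepsilon e^{1/\varepsilon}$ for every concept class, any number of agents, and datasets of any size.

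**Keywords:** Mechanism design, Classification, Bounded payments, Random dictatorship

## 1. INTRODUCTION

In strategyproof classification, a training set is divided among self-interested agents. The input points are public, and each agent privately knows the labels of its own points. A mechanism collects reported labels and selects one classifier from a given class. Each agent wants few errors on its own examples, while the designer wants few errors in total. The mechanism is *strategyproof* (SP) if misreporting never helps. Its *approximation ratio* compares its total error with that of the best classifier in the class.

Money is known to resolve the conflict between these two requirements. We ask how much money is needed.

**A Motivating Example.** Several clinics pool their records to train a common triage rule. They serve different patients and disagree on borderline cases, so each is tempted to shade its labels. Their consortium may collect modest fees. It cannot, however, bill a clinic for the entire value of the rule, as VCG may do. The consortium needs to know how much accuracy a given cap on fees will buy.

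**Previous work on SP learning mechanisms.** Dekel, Fischer and Procaccia [3] introduced this model for regression, and showed that VCG payments make risk minimization truthful. For classification without payments, a ratio of 3 is attainable when all agents label the same points [14], and this is essentially optimal [13].

Our starting point is the paper of Meir, Procaccia and Rosenschein [15] (see also [16]), which drops the assumption of shared inputs. They prove that deterministic SP mechanisms have no useful guarantee. In a model with additional private weights, they prove that randomized mechanisms lose a factor of $\Omega(k)$, where $k$ is the size of the largest dataset. The guarantees of their Iterative Random Dictator mechanism also grow with $k$. As they observe, this obstructs generalization, because collecting more samples weakens the guarantee.

**Approximate mechanism design with little money.** That line of work belongs to the agenda of designing approximation mechanisms without payments [19]. We replace the choice between money and no money by a parameter. A mechanism is *$\varepsilon$-frugal* if no agent pays more than an $\varepsilon$ fraction of its stake, nobody is subsidized, and nobody pays in the absence of a dispute. Mechanisms without money are $0$-frugal, and VCG with Clarke payments [2] is $1$-frugal.

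**Our results.** We show that the best ratio of an $\varepsilon$-frugal SP mechanism is essentially exponential in $1/\varepsilon$.

| Mechanisms | Lower bound | Upper bound |
|---|---|---|
| Randomized, Pareto efficient | $\exp(\Omega(1/\varepsilon))$ | $\varepsilon e^{1/\varepsilon}$ |
| Randomized | $\exp\big(\Omega\big(\frac{1}{\varepsilon\log(1/\varepsilon)}\big)\big)$ | $\varepsilon e^{1/\varepsilon}$ |
| Deterministic, small $\varepsilon$ | unbounded | – |

Equivalently, ratio $\alpha$ costs a $\Theta(1/\log\alpha)$ fraction of each agent's stake, up to a factor of $\log\log\alpha$ if inefficient mechanisms are allowed. The upper bound holds for every concept class. The lower bounds hold for linear separators and conjunctions, and they use no private weights.

The upper bound is a short argument built from standard ingredients. The main contribution is the randomized lower bound, for which we have no characterization of SP mechanisms to appeal to. To our knowledge, no lower bound was previously known in this model when payments are allowed.

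**Other related work.** Gibbard [8] and Hylland [12] showed that, without money, unanimous SP lotteries are random dictatorships. Dutta, Peters and Sen [4] gave another proof of Hylland's theorem. Our lower bound is a quantitative relative of these results, and it borrows their use of nearly indifferent types.

Weighted VCG mechanisms go back to Roberts [20], and Nisan and Ronen [18] chose the weights at random. Clarke payments are known to be small in large populations under distributional assumptions [9], whereas our cap applies to every dataset. Work on money burning [5, 10] also limits payments, with welfare guarantees that depend on the number of agents or outcomes. Selective verification [6] is another substitute for money. Recent work on SP learning without payments treats advice [1] and linear regression [11].

**Structure of the paper.** Section 2 gives the definitions. Section 3 proves the lower bounds for a problem with five classifiers, and Section 4 presents the matching mechanism. Section 5 transfers the lower bounds to conjunctions and linear separators.

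## 2. MODEL

A *classification problem* consists of an input space $\mathcal X$ and a class $\mathcal C$ of concepts $h:\mathcal X\to\{+,-\}$. In a *dataset*, each agent $i\in\{1,\dots,n\}$ holds $m_i\ge1$ examples with public input points and private labels. As in [15], several examples may share an input point, and their labels may differ. Let $\mathrm{err}_i(h)$ be the number of examples of agent $i$ that $h$ misclassifies, and let
$$\mathrm{OPT}=\min_{h\in\mathcal C}\sum_i \mathrm{err}_i(h).$$

A *mechanism* maps a reported dataset to a random concept $h$ and a random payment for each agent. Payments are measured in units of one error, so the *stake* of agent $i$ is $m_i$. The mechanism is *SP* if, for any reports of the others, truthful reporting minimizes an agent's expected errors plus payment. It has *ratio* $\alpha$ if $\mathbb E\sum_i\mathrm{err}_i(h)\le\alpha\cdot\mathrm{OPT}$ on every dataset. Payments are transfers, and do not enter this objective.

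DEFINITION 2.1. *A mechanism is $\varepsilon$-frugal if, on every reported dataset:*

1. *the expected payment of each agent $i$ lies in $[0,\varepsilon m_i]$;*
2. *all payments are zero if one concept minimizes every $\mathrm{err}_i$ simultaneously.*

A mechanism is *Pareto efficient* if, almost surely, no concept is at least as good as its output for all agents and strictly better for one.

## 3. LOWER BOUNDS FOR A TOY PROBLEM

The problem CHAIN has input space $\{1,2,3,4\}$ and five concepts $h_0,\dots,h_4$. The concept $h_j$ labels the points $1,\dots,j$ positive and the remaining points negative.

THEOREM 3.1. *There is a constant $\kappa>0$ such that, for all sufficiently small $\varepsilon>0$, every $\varepsilon$-frugal SP mechanism for CHAIN has ratio at least*
$$\exp\left(\frac{\kappa}{\varepsilon\log(1/\varepsilon)}\right),$$
*even with two agents. If the mechanism is Pareto efficient, its ratio is at least $\exp(\kappa/\varepsilon)$.*

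In our instance, a good mechanism must let agent 2 win disputes that matter little to agent 1, and lose disputes that matter a great deal. We show that the power of agent 2 hardly drops when a dispute grows by a factor of $3/2$, because a third concept splits a large concession into two smaller ones. The difficulty is that a mechanism can use the probability of an unwanted concept as a second currency. Lemma 3.3 limits this.

**Parameters.** Fix an $\varepsilon$-frugal SP mechanism with finite ratio $\alpha$. Put $\eta=4\varepsilon$, and let $\delta=2^{-\ell}$ be the power of two in $[256\eta,512\eta)$. Set
$$M=\lceil4\alpha/\eta\rceil,\qquad K=M^2,\qquad
\theta=\begin{cases}128\eta+\delta&\text{if the mechanism is Pareto efficient,}\\16\eta+\delta+48\eta\ell&\text{otherwise.}\end{cases}$$
We index vectors by $\{0,\dots,4\}$, write $\mathbf 1_C$ for the indicator of a set $C$, and write $\mathbf 1$ for the all-ones vector.

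**From labels to continuous types.** Let $(\mu_1,\dots,\mu_4)=(1,1,K,K)$. For an integer $N$, give agent 1 exactly $N\mu_j$ examples at point $j$, and give agent 2 exactly $NM$ examples at each point. The difference $\mathrm{err}_i(h_j)-\mathrm{err}_i(h_{j-1})$ is the number of negative labels of agent $i$ at $j$ minus the number of positive ones. Define
$$\mathcal R=\{r\in\mathbb R^5:|r_j-r_{j-1}|\le\mu_j\ \forall j\},\qquad
\mathcal U=\{u\in\mathbb Q^5:|u_j-u_{j-1}|\le1\ \forall j\}.$$
A rational cost vector $r\in\mathcal R$ represents labels with $\mathrm{err}_1(h_j)=Nr_j+\text{const}$. A utility vector $u\in\mathcal U$ represents labels with $\mathrm{err}_2(h_j)=\text{const}-NMu_j$. Such labels exist for $N=s!$ and all large $s$.

Pass to a diagonal subsequence of these $N$ along which three quantities converge for every rational pair $(r,u)$: the output lottery, the expected payment of agent 1 divided by $N$, and that of agent 2 divided by $NM$. Call the limits $p(r,u)$, $q_1(r,u)$ and $q_2(r,u)$. For irrational $r$, define them as limits along a sequence of rational types tending to $r$, using the same sequence for all $u$.

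Frugality gives $0\le q_1\le\eta K$ and $0\le q_2\le\eta$. Strategyproofness gives
$$V(r,u):=r\cdot p(r,u)+q_1(r,u)\ \le\ r\cdot p(r',u)+q_1(r',u),\tag{1}$$
$$u\cdot p(r,u)-q_2(r,u)\ \ge\ u\cdot p(r,u')-q_2(r,u').\tag{2}$$

LEMMA 3.2. *The following hold whenever the types involved lie in $\mathcal R$.*

*(a) $V(r,u)-V(r-\lambda d,u)=\int_0^\lambda d\cdot p(r-\sigma d,u)\,d\sigma$. In particular, $V(r+\lambda\mathbf 1,u)=V(r,u)+\lambda$.*

*(b) If $\lambda\ge1$ and $r\le\lambda r'$ coordinatewise, then $V(r,u)\le\lambda V(r',u)$.*

*(c) If $\arg\max u\subseteq\arg\min r$, then $V(r,u)=\min r$.*

PROOF. By (1), $V(\cdot,u)$ is concave and Lipschitz, with supergradient $p(r,u)$ at $r$. This gives (a), the usual envelope formula [17]. Part (b) follows from (1) and $q_1\ge0$.

For (c), continuity lets us assume that $r$ is rational. Take $j\in\arg\max u$, and let agent 1 report the labels of $h_j$. There is then a common favorite, so nobody pays. Agent 2 could report the labels of $h_j$ too. This would make $\mathrm{OPT}=0$ and yield $h_j$ with certainty and for free. Hence its truthful report yields a concept in $\arg\max u$ with certainty. Agent 1 can therefore secure cost $\min r$. It cannot do better, since $q_1\ge0$. □

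**Blocking a third concept.** A *frame* consists of three disjoint nonempty *blocks* $A,B,C\subseteq\{0,\dots,4\}$ and a *background* vector $\beta\ge0$ that vanishes on the blocks. Write
$$\langle a,b,c\rangle=\beta+a\mathbf 1_A+b\mathbf 1_B+c\mathbf 1_C.$$
The frame *has room for* $x>0$ if $\langle a,b,c\rangle\in\mathcal R$ whenever $|a|,|b|,|c|\le4x/\delta$.

The next lemma says that, on average, insisting on $C$ keeps the outcome inside $P\cup C$ almost as well as insisting on $P$ does.

LEMMA 3.3. *Take a frame with room for $x$, a block $P\in\{A,B\}$, and $e=\mathbf 1_P+\mathbf 1_C$. Let $r(z)=\langle a,b,c+z\rangle$, and suppose that all three block values lie in $[-x,2x]$ throughout*
$$Q=\{r(z)-\sigma e:\ x/2\le z\le x,\ 0\le\sigma\le x\}.$$
*Let $J(u)$ be the average of $V(r(z),u)-V(r(z)-xe,u)$ over $z\in[x/2,x]$. Then*
$$J(\mathbf 1_C)\ge J(\mathbf 1_P)-\theta x.$$

PROOF. For $\gamma\in\{\delta,2\delta,\dots,1\}$, consider the type
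$$t_\gamma=\mathbf 1_C+(1-\gamma)\mathbf 1_P=(1-\gamma)e+\gamma\mathbf 1_C.$$
Write $p_\gamma=p(r,t_\gamma)$ and $\pi_\gamma=q_2(r,t_\gamma)$. For $\gamma\le1/2$, let
$$\Delta_\gamma(r)=V(r,t_\gamma)-V(r,t_{2\gamma}),\qquad D_\gamma=\max_Q|\Delta_\gamma|.$$
All sums below range over $\gamma=\delta,2\delta,\dots,1/4$.

*Step 1: bounding $D_\gamma$.* By (2), $t_\gamma\cdot(p_\gamma-p_{2\gamma})\ge-\eta$ and $t_{2\gamma}\cdot(p_\gamma-p_{2\gamma})\le\eta$. Integrating with Lemma 3.2(a) gives, for $\lambda\ge0$,
$$\Delta_\gamma(r-\lambda t_\gamma)-\eta\lambda\ \le\ \Delta_\gamma(r)\ \le\ \Delta_\gamma(r-\lambda t_{2\gamma})+\eta\lambda.\tag{3}$$
Take $r\in Q$ and $\lambda=3x/\gamma$. Both shifted types lie in $\mathcal R$, and both attain their minimum on $C$. By Lemma 3.2(c), $\Delta_\gamma$ vanishes at both. Hence
$$D_\gamma\le3\eta x/\gamma.\tag{4}$$

*Step 2: moving through the types.* Fix $r\in Q$ and $\gamma\le1/4$, and put $w_\gamma=2\gamma/(1-2\gamma)\le4\gamma$. Type $t_{2\gamma}$ does not gain by reporting $t_\gamma$. Dividing this instance of (2) by $1-2\gamma$ gives
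$$e\cdot(p_\gamma-p_{2\gamma})\le(1+w_\gamma)(\pi_\gamma-\pi_{2\gamma})+w_\gamma\,\mathbf 1_C\cdot(p_{2\gamma}-p_\gamma).$$
The differences $\pi_\gamma-\pi_{2\gamma}$ telescope and $\sum w_\gamma\le2$, so the payment terms sum to at most $3\eta$. Moreover, type $t_\delta$ does not gain by reporting $\mathbf 1_P$, so $e\cdot p(r,\mathbf 1_P)\le e\cdot p_\delta+\eta+\delta$. Together,
$$e\cdot p(r,\mathbf 1_P)\le e\cdot p_{1/2}+4\eta+\delta+\sum w_\gamma\,\mathbf 1_C\cdot(p_{2\gamma}-p_\gamma).\tag{5}$$

We average (5) over $Q$ and multiply by $x$. The probabilities involved agree almost everywhere on $Q$ with partial derivatives of concave functions, so Fubini's theorem applies. Integrating first in $\sigma$ turns $e\cdot p(r,u)$ into $J(u)$. Integrating first in $z$ turns $\mathbf 1_C\cdot(p_{2\gamma}-p_\gamma)$ into a quantity that is at most $4D_\gamma$. Finally, $J(t_{1/2})\le J(\mathbf 1_C)+2D_{1/2}$, and $2D_{1/2}\le12\eta x$ by (4). Therefore
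$$J(\mathbf 1_P)\le J(\mathbf 1_C)+(16\eta+\delta)x+16\sum\gamma D_\gamma.\tag{6}$$
By (4), $\sum\gamma D_\gamma\le3\eta\ell x$. This proves the general case.

*Step 3: Pareto efficient mechanisms.* By (6), it suffices to show that $\sum\gamma D_\gamma\le7\eta x$.

Let $\Omega$ consist of the types $\langle a',b',c'\rangle$ that agree with $Q$ outside $P\cup C$, have all block values in $[-4x/\delta,4x/\delta]$, and have value below $-x$ on $P$. For such a type and for $t_\gamma$ with $\gamma\le1/2$, both agents strictly prefer $P$ to every concept outside $P\cup C$. Pareto efficiency gives $e\cdot p_\gamma=1$. This survives our limits because the preferences are strict.

Thus, for $\gamma\le1/4$, the function $\Delta_\gamma$ is constant along $e$ in $\Omega$. It depends there only on $y$, the value on $C$ minus the value on $P$. By Lemma 3.2(c), it vanishes for $y\le0$.

For $0\le y\le3x$, let $d_\gamma(y)=\mathbf 1_C\cdot(p_{2\gamma}-p_\gamma)$, evaluated at the type in $\Omega$ with values $-2x$ on $P$ and $y-2x$ on $C$. By Lemma 3.2(a), $\Delta_\gamma=-\int_0^y d_\gamma$. The two constraints (2) between $t_\gamma$ and $t_{2\gamma}$ read
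$$\gamma\,d_\gamma(y)\le\pi_{2\gamma}-\pi_\gamma\le2\gamma\,d_\gamma(y).$$
Hence $d_\gamma(y)\ge0$ and $\sum\gamma\,d_\gamma(y)\le\eta$.

Now apply (3) to $r\in Q$ with $\lambda=8x$. Both shifted types lie in $\Omega$ and have $y\le3x$. So $D_\gamma\le8\eta x+\int_0^{3x}d_\gamma$, and $\sum\gamma D_\gamma\le4\eta x+3\eta x$, as required. □

**Power changes slowly.** Define the *power* of agent 2 over a block $C$ by
$$\psi_C(x,\beta)=\frac{V(\beta+x\mathbf 1_C,\ \mathbf 1_C)}{x}\ \ge0.$$
Here agent 2 wants $C$, and agent 1 would lose $x$ from it. The power is the fraction of that loss which agent 1 bears, in errors or in money. By Lemma 3.2(b), for $\lambda\ge1$,
$$\psi_C(\lambda x,\beta)\le\psi_C(x,\beta)\qquad\text{and}\qquad\psi_C(\lambda x,\lambda\beta)\le\psi_C(x,\beta).\tag{7}$$

LEMMA 3.4. *Suppose that the frames $(A,B,C,\beta)$ and $(A,B,C,\beta')$ have room for $x$, and that $\beta'\le\beta+x\mathbf 1$. Then*
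$$\psi_C(\tfrac32x,\beta)\ \ge\ \tfrac47\psi_A(x,\beta')+\tfrac37\psi_C(x,\beta')-2\theta.$$

PROOF. Let $z$ be uniform in $[x/2,x]$. With background $\beta$, put
$$r=\langle0,0,x+z\rangle,\qquad r'=\langle0,-x,z\rangle,\qquad r''=\langle-x,-x,z-x\rangle.$$
Lemma 3.2(c) gives $V(r,\mathbf 1_B)=0$ and $V(r',\mathbf 1_B)=V(r'',\mathbf 1_A)=-x$. Apply Lemma 3.3 from $r$ to $r'$ with $P=B$, and from $r'$ to $r''$ with $P=A$:
$$\mathbb E[V(r,\mathbf 1_C)-V(r',\mathbf 1_C)]\ge x-\theta x,$$
$$\mathbb E[V(r',\mathbf 1_C)-V(r'',\mathbf 1_C)]\ge\mathbb E[V(r',\mathbf 1_A)]+x-\theta x.$$
Adding these, we get
$$\mathbb E[V(r,\mathbf 1_C)]\ge\mathbb E[V(r'+x\mathbf 1,\mathbf 1_A)]+\mathbb E[V(r''+x\mathbf 1,\mathbf 1_C)]-2\theta x.$$

We have $r'+x\mathbf 1\ge\beta'+x\mathbf 1_A$ and $r''+x\mathbf 1\ge\beta'+z\mathbf 1_C$. By Lemma 3.2(b) and (7), the two expectations on the right are at least $x\,\psi_A(x,\beta')$ and $\frac34x\,\psi_C(x,\beta')$, respectively. Since $x+z\ge\frac32x$, (7) also shows that the left side is at most $\frac74x\,\psi_C(\frac32x,\beta)$. Divide by $\frac74x$. □

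PROOF OF THEOREM 3.1. Let $x_0=\delta/8$, $T=\lceil\log_{3/2}(K/x_0)\rceil$, and $H=\mathbf 1_{\{3,4\}}$.

*Agent 2 wins small disputes.* Fix $j\in\{0,1,2\}$. Let $\rho$ equal $\delta\mathbf 1_{\{j\}}$ on $\{0,1,2\}$, with $\rho_3=\rho_2+K$ and $\rho_4=\rho_3+K$. Agent 1 then labels points 3 and 4 entirely negative, so $h_j$ errs on at most $2N$ of its examples.

If agent 2 labels according to $h_j$, then $\mathrm{OPT}\le2N$, and every other concept makes at least $NM$ errors. So $h_j$ has probability at least $1-2\alpha/M\ge1-\eta$. By (2), it has probability at least $1-2\eta$ when agent 2 has type $\mathbf 1_{\{j\}}$. Thus $V(\rho,\mathbf 1_{\{j\}})\ge\delta(1-2\eta)$. Since $\rho\le8(x_0\mathbf 1_{\{j\}}+\frac K2H)$, Lemma 3.2(b) yields
$$\psi_{\{j\}}(x_0,\tfrac K2H)\ge1-2\eta\qquad(j=0,1,2).$$

*Removing the background.* For $0\le b\le K/2$, the blocks $\{0\},\{1\},\{2\}$ with background $bH$ have room for $x_0$. Let $\Psi(x,b)=\min_{j\le2}\psi_{\{j\}}(x,bH)$. By (7) and Lemma 3.4,
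$$\Psi(x_0,\tfrac23b)\ge\Psi(\tfrac32x_0,b)\ge\Psi(x_0,b)-2\theta.$$
After $T$ such rounds, $b\le x_0$. One more application of Lemma 3.4, with $\beta=0$ and $\beta'=bH$, followed by (7), gives
$$\Psi(x_0,0)\ge1-2\eta-2\theta(T+1).$$

*Changing the blocks.* From now on the background is zero. Apply Lemma 3.4 at $x_0$ with $A=\{0\}$, and with $B,C$ equal to $\{3\},\{4\}$ in either order. Then apply it with $A=\{3\}$, $B=\{4\}$ and $C=\{0,1,2\}$. By (7) and $\psi\ge0$, each of the blocks $\{0,1,2\}$, $\{3\}$ and $\{4\}$ satisfies
$$\psi_C(x_0,0)\ge\tfrac{16}{49}(1-2\eta)-2\theta(T+3).$$

*Enlarging the dispute.* These three blocks have room for every $x\le x_0K$. Each round of Lemma 3.4 multiplies $x$ by $3/2$ and lowers the least of the three powers by at most $2\theta$. Within $T$ rounds we reach some $x_1\in(x_0K,\frac32x_0K]$ with
$$\psi_{\{4\}}(x_1,0)\ge\tfrac{16}{49}(1-2\eta)-2\theta(2T+3).\tag{8}$$

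*Agent 2 loses large disputes.* Let agent 1 label according to $h_3$, so that its errors divided by $N$ are $\rho^*=(K+2,K+1,K,0,K)$. Then $\mathrm{OPT}\le4NM$. The ratio and the payment cap give
$$V(\rho^*,\mathbf 1_{\{4\}})\le4\alpha M+\eta K\le2\eta K.$$
We have $x_1\mathbf 1_{\{4\}}\le\rho^*$ and $x_1\ge32\eta K$. Lemma 3.2(b) therefore gives $\psi_{\{4\}}(x_1,0)\le1/16$.

Comparing with (8), we get $\theta T=\Omega(1)$ for small $\varepsilon$. Since $T=O(\log\alpha+\log(1/\varepsilon))$,
$$\log\alpha\ge\Omega(1/\theta)-O(\log(1/\varepsilon)).$$
Finally, $\theta=O(\varepsilon\log(1/\varepsilon))$ in general, and $\theta=O(\varepsilon)$ under Pareto efficiency. □

### 3.1 Deterministic mechanisms

Without randomization, small payments do not buy any constant ratio. The reason is that the reduction to voting used in [14, 15] tolerates them.

PROPOSITION 3.5. *If $\varepsilon<1/4$, every deterministic $\varepsilon$-frugal SP mechanism for CHAIN has ratio at least $n-1$ with $n$ agents.*

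PROOF. Assume that the ratio is finite. Give every agent four examples at each of the points 1 and 2, and identify $h_3,h_4$ with $h_2$. Every strict ranking of $h_0,h_1,h_2$ is induced by some labeling, since the errors can be any permutation of $(0,2,4)$ up to a constant. Fix one labeling per ranking. Use the all-negative labeling for $h_0\succ h_1\succ h_2$, and the all-positive labeling for its reverse.

A strict preference is worth at least 2, while payments are below 2. So no agent can obtain a better concept by lying, and the induced voting rule is SP. The rule is also onto. Indeed, start with everyone labeling according to $h_j$, and switch the agents one at a time to a ranking with $h_j$ on top. The outcome stays $h_j$, since otherwise the last agent to switch would switch back.

By the Gibbard–Satterthwaite Theorem [7, 21], an onto SP rule on the strict rankings of three alternatives always selects the favorite of one fixed agent. Let that agent label everything negative, and let the others label everything positive. The mechanism makes $8(n-1)$ errors, while $\mathrm{OPT}\le8$. □

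## 4. THE RANDOMLY WEIGHTED PIVOT MECHANISM

Lemma 3.4 suggests that an agent's power should decline evenly over about $1/\varepsilon$ orders of magnitude. Weighted VCG achieves this if the logarithms of the weights are uniform.

**Algorithm 1: RANDOMLY WEIGHTED PIVOT (RWP)**

1. Draw $s_1,\dots,s_n$ independently and uniformly from $[0,1/\varepsilon]$, and set $w_i=e^{s_i}$.
2. Return a concept $\hat h$ that minimizes $\sum_i w_i\,\mathrm{err}_i(h)$, breaking ties in a fixed way.
3. Charge agent $i$ the amount $F_i(\hat h)/w_i$, where
$$F_i(h)=\sum_{j\ne i}w_j\,\mathrm{err}_j(h)-\min_{h'}\sum_{j\ne i}w_j\,\mathrm{err}_j(h').$$

On a fixed dataset, as $\varepsilon\to0$ the weights separate, and the mechanism becomes an iterative random dictatorship in the spirit of [15].

THEOREM 4.1. *For every classification problem and every $\varepsilon>0$, RWP is SP, Pareto efficient and $\varepsilon$-frugal, and has ratio $\varepsilon(e^{1/\varepsilon}-1)$.*

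PROOF. Fix the weights. The total cost of agent $i$ is $\mathrm{err}_i(\hat h)+F_i(\hat h)/w_i$. This is the quantity that the mechanism minimizes when $i$ is truthful, so RWP is SP for every draw of the weights. It is Pareto efficient because the weights are positive.

Let $h^*$ be an optimal concept. Since $w_i\ge1$,
$$\sum_i\mathrm{err}_i(\hat h)\le\sum_iw_i\,\mathrm{err}_i(\hat h)\le\sum_iw_i\,\mathrm{err}_i(h^*).$$
The ratio follows from $\mathbb E[w_i]=\varepsilon(e^{1/\varepsilon}-1)$.

Payments are nonnegative. If the agents have a common favorite, then $\hat h$ minimizes every $\mathrm{err}_j$, and all payments vanish. It remains to check the cap. Fix the weights of the agents other than $i$, and let
$$Z(s)=\min_h\big(\mathrm{err}_i(h)+e^{-s}F_i(h)\big).$$
Since $\min F_i=0$, we have $0\le Z\le m_i$. The dataset has finitely many labelings, so for all but finitely many $s$, the payment of agent $i$ at $s_i=s$ equals $-Z'(s)$. Its expectation is therefore $\varepsilon\,(Z(0)-Z(1/\varepsilon))\le\varepsilon m_i$. □

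The cap can also be made to hold with certainty, by charging each agent the average of its payment over its own weight. This changes no expected cost, so the mechanism remains SP.

## 5. SPECIFIC CONCEPT CLASSES

A problem *contains a guarded chain* if it has points $\xi_0,\dots,\xi_4$ with the following property: the concepts that label $\xi_0$ positive induce exactly the labelings $h_0,\dots,h_4$ on $\xi_1,\dots,\xi_4$.

LEMMA 5.1. *If such a problem has an $\varepsilon$-frugal SP mechanism with ratio $\alpha$, then CHAIN has a $3\varepsilon$-frugal SP mechanism with ratio $\alpha$. The reduction uses one extra agent, and it preserves Pareto efficiency and determinism.*

PROOF. Given a CHAIN dataset, move the examples at each point $j$ to $\xi_j$. Give each agent $i$ another $2m_i$ positive examples at $\xi_0$. Add a new agent with $G$ positive examples at $\xi_0$.

The optimum does not increase, so the mechanism labels $\xi_0$ negative with probability at most $\alpha\sum_im_i/G$. Let $G\to\infty$ along a subsequence on which the induced lottery and the original agents' expected payments converge for all CHAIN datasets. The limit is an SP mechanism for CHAIN with ratio $\alpha$, and its payments lie in $[0,3\varepsilon m_i]$.

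Labeling $\xi_0$ negative costs each agent more than all of its other examples together. A common favorite in the CHAIN dataset is therefore a common favorite in the enlarged one, and then nobody pays. A concept that is dominated in the CHAIN dataset remains dominated in the enlarged one. Finally, a limit of point masses on a finite set is a point mass. □

### 5.1 Boolean Conjunctions

Let $\mathrm{CONJ}_d$ be the problem of learning a conjunction of literals over $d$ variables.

THEOREM 5.2. *For $d\ge4$, the bounds of Theorem 3.1 hold for $\mathrm{CONJ}_d$ with three agents, after a change in the constant $\kappa$.*

PROOF. Let $\xi_j$ have its first $j$ coordinates false and the others true. A conjunction satisfied by $\xi_0$ has only positive literals. It accepts $\xi_j$ exactly when all of its variables have index greater than $j$. It thus induces one of $h_0,\dots,h_4$, and all five occur. Apply Lemma 5.1. □

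### 5.2 Linear Separators

Let $\mathrm{LINEAR}_d$ be the problem of learning a halfspace in $\mathbb R^d$.

THEOREM 5.3. *For $d\ge1$, the bounds of Theorem 3.1 hold for $\mathrm{LINEAR}_d$ with three agents, after a change in the constant $\kappa$.*

PROOF. Place $\xi_0,\dots,\xi_4$ in order on a line. The halfspaces that contain $\xi_0$ cut out exactly the nonempty initial segments of this sequence. Apply Lemma 5.1. □

Together with Theorem 4.1, these results show that in both classes the optimal ratio of a Pareto efficient $\varepsilon$-frugal SP mechanism is $\exp(\Theta(1/\varepsilon))$, with constants that do not depend on the dimension.

## 6. DISCUSSION

Any fixed cap $\varepsilon>0$ removes the dependence of the ratio on the size of the datasets, which is the obstacle to generalization identified in [15]. The exchange rate is steep, however. Half of each stake buys a ratio of about 3.2, and a quarter buys about 13.4. Theorem 3.1 shows that exponential deterioration of this kind is essentially unavoidable.

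We leave three questions open. First, without Pareto efficiency our exponents differ by a factor of $\log(1/\varepsilon)$, which comes entirely from summing (4) over the scales $\gamma$. We do not know whether a mechanism can gain this factor by sometimes choosing a dominated concept. Second, the randomized lower bound uses both the absence of subsidies and the absence of charges on undisputed datasets. It says nothing about mechanisms that give up either condition. Third, our hard instances have few agents with datasets of very different sizes. They do not determine the best ratio, with or without money, when every agent holds a bounded number of examples.

## 7. REFERENCES

[1] E. Balkanski and C. Zhu. Strategyproof learning with advice. In *Proc. of 36th ALT*, 2025.

[2] E. H. Clarke. Multipart pricing of public goods. *Public Choice*, 11:17–33, 1971.

[3] O. Dekel, F. Fischer, and A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76(8):759–777, 2010.

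[4] B. Dutta, H. Peters, and A. Sen. Strategy-proof cardinal decision schemes. *Social Choice and Welfare*, 28:163–179, 2007.

[5] D. Fotakis, D. Tsipras, C. Tzamos, and E. Zampetakis. Efficient money burning in general domains. *Theory of Computing Systems*, 59, 2016.

[6] D. Fotakis, C. Tzamos, and E. Zampetakis. Who to trust for truthfully maximizing welfare? arXiv:1507.02301, 2015.

[7] A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 41, 1973.

[8] A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica*, 45:665–681, 1977.

[9] J. Green and J.-J. Laffont. *Incentives in Public Decision-Making*. North-Holland, 1979.

[10] J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In *Proc. of 40th STOC*, 2008.

[11] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

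[12] A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.

[13] R. Meir, S. Almagor, A. Michaely, and J. S. Rosenschein. Tight bounds for strategyproof classification. In *Proc. of 10th AAMAS*, pages 319–326, 2011.

[14] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Strategyproof classification with shared inputs. In *Proc. of 21st IJCAI*, pages 220–225, 2009.

[15] R. Meir, A. D. Procaccia, and J. S. Rosenschein. On the limits of dictatorial classification. In *Proc. of 9th AAMAS*, pages 609–616, 2010.

[16] R. Meir, A. D. Procaccia, and J. S. Rosenschein. Algorithms for strategyproof classification. *Artificial Intelligence*, 186:123–156, 2012.

[17] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70:583–601, 2002.

[18] N. Nisan and A. Ronen. Algorithmic mechanism design. *Games and Economic Behavior*, 35:166–196, 2001.

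[19] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In *Proc. of 10th EC*, pages 177–186, 2009.

[20] K. Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor, *Aggregation and Revelation of Preferences*. North-Holland, 1979.

[21] M. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 10:187–217, 1975.
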